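# A Short Proof of the Regret Bound for Non-Compliant Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a non-compliant bandit, the action that an agent proposes may be replaced before it is taken. Kveton, Liu, Kruijssen, and Nie designed `CompUCB` for this problem and bounded its regret by $\tilde O(d\sqrt n)$. Their proof imports two self-normalized inequalities, a consistency lemma for logistic regression, and a confidence bound conditional on that lemma. We give a short, self-contained proof. One Gaussian integral controls the noise in both models, and one quadratic inequality gives both the consistency of the logistic estimate and its confidence ellipsoid. The exploration condition and the form of the bound are unchanged. We also correct the value printed for one confidence radius, and show that the theorem is false with that value.

## CCS CONCEPTS

• **Theory of computation** → **Online learning algorithms**.

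## KEYWORDS

bandits; non-compliance; regret analysis; logistic regression

## 1 INTRODUCTION

A bandit agent learns about an action by taking it. When another system can overwrite its proposals, the agent also needs to learn which proposals will be followed. Several models of such *non-compliance* have been studied [7, 8, 13, 21]. Kveton et al. [15] introduced one with linear rewards and logistic compliance. Their main result is a regret bound for `CompUCB`, which maximizes a product of two upper confidence bounds (UCBs).

We know of only one earlier proof of this bound, the one in [15], and most of its work is done in other papers. The reward model is handled by Theorem 2 of Abbasi-Yadkori et al. [1]. The compliance model needs three lemmas of Kveton et al. [16]. Their Lemma 7 extends the self-normalized inequality to an unregularized Gram matrix after a stopping time. Their Lemma 8 gives a confidence bound when the estimate is within unit distance of the true parameter. Their Lemma 9 shows that it is, by an argument of Li et al. [18], which in turn uses a lemma of Chen et al. [3] on images of balls under smooth injections. Recent likelihood-ratio methods [4, 14, 17] give short derivations of confidence sets. To convert these into the ellipsoid of `CompUCB`, whose radius depends on local curvature, one must still localize the estimate.

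In this work, we replace that chain with a direct argument. We regularize the compliance Gram matrix in the analysis only, so one fixed-round tail bound applies to both models. We then bound the length of any step from the true parameter along which the log-likelihood is still increasing. This localizes the estimate and gives its ellipsoid at once. Beyond textbook calculus, linear algebra, and probability, the only result that we use is Hoeffding's lemma.

Sections 2 and 3 recall the problem and the algorithm. Section 4 states the theorem, explains the corrected radius, and compares the proofs. Section 5 concludes. The whole proof is in Appendices A and B. Appendix C contains two side results that the proof does not use.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$. The smallest eigenvalue of a symmetric $d\times d$ matrix $M$ is $\lambda_d(M)$. The sigmoid is $\mu(x)=1/(1+e^{-x})$. A random variable $\xi$ is *$\sigma^2$-sub-Gaussian* if $\mathbb E[e^{s\xi}]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$. Hoeffding's lemma [12] says that a centered variable with values in an interval of length $2$ is $1$-sub-Gaussian.

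A *non-compliant bandit* [15] has actions $\mathcal A\subseteq\mathbb R^d$ and unknown parameters $\theta_*\in\mathbb R^d$ and $\psi_*\in\Psi\subseteq\mathbb R^d$. Action $a$ has *mean reward* $f(a)=a^\top\theta_*$ and *compliance probability* $g(a)=\mu(a^\top\psi_*)$.

In round $t\in[n]$, the agent receives a set $\mathcal A_t\subseteq\mathcal A$ and proposes $A_t\in\mathcal A_t$. Let $H_t$ be the history up to and including this proposal. The agent then observes the taken action $\tilde A_t\in\mathcal A_t$ and its reward $\tilde Y_t=f(\tilde A_t)+\varepsilon_t$. Given $H_t$, the indicator $C_t=\mathbb 1\{\tilde A_t=A_t\}$ has mean $g(A_t)$. Given $H_t$ and $\tilde A_t$, the noise $\varepsilon_t$ is $\sigma^2$-sub-Gaussian. As in the analysis of [15], $\sigma=1/2$.

Let $r(a)=g(a)f(a)$, and let $A_{t,*}$ maximize $r$ over $\mathcal A_t$. The *regret* is
$$R(n)=\mathbb E\left[\sum_{t=1}^n \big(r(A_{t,*})-r(A_t)\big)\right].$$

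## 3 ALGORITHM

### 3.1 Algorithm Design

`CompUCB` spends its first $\tau$ rounds on random exploration. In each later round, it proposes
$$A_t\in\arg\max\nolimits_{a\in\mathcal A_t}U_{t,\psi}(a)\,U_{t,\theta}(a).$$
The two UCBs depend on *confidence radii* $c_\theta,c_\psi\ge0$.

### 3.2 Reward Model Estimation

The reward parameter is fitted to the taken actions by ridge regression, with regularizer $\lambda>0$ and weights $\sigma^{-2}=4$:
$$G_{t,\theta}=\lambda I_d+4\sum_{\ell<t}\tilde A_\ell\tilde A_\ell^\top,\qquad \hat\theta_t=4G_{t,\theta}^{-1}\sum_{\ell<t}\tilde A_\ell\tilde Y_\ell. \tag{1}$$
The reward UCB is $U_{t,\theta}(a)=\min\{1,\ a^\top\hat\theta_t+c_\theta\|a\|_{G_{t,\theta}^{-1}}\}$.

### 3.3 Compliance Model Estimation

The estimate $\hat\psi_t$ maximizes, over $\Psi$, the concave log-likelihood
$$L_t(\psi)=\sum_{\ell<t}\Big(C_\ell A_\ell^\top\psi-\log\big(1+e^{A_\ell^\top\psi}\big)\Big).$$
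With $G_{t,\psi}=\sum_{\ell<t}A_\ell A_\ell^\top$, the compliance UCB is $U_{t,\psi}(a)=\mu(a^\top\hat\psi_t+c_\psi\|a\|_{G_{t,\psi}^{-1}})$. If $L_t$ has no maximizer, $\hat\psi_t$ is arbitrary. If $G_{t,\psi}$ is singular, the proposal is arbitrary.

## 4 ANALYSIS

Following [15], we assume that $\|\theta_*\|_2\le S$, and that $\|a\|_2\le1$ and $f(a)\in[0,1]$ for all $a\in\mathcal A$. The slope of the sigmoid enters through
$$\dot g_{\min}=\min_{\|a\|_2\le1,\ \|\psi-\psi_*\|_2\le1}\dot\mu(a^\top\psi),\qquad \dot g_{\max}=1/4.$$
We take $\Psi$ to be closed and convex. This includes $\Psi=\mathbb R^d$, the case treated by the lemmas that [15] cites. Appendix C.2 covers arbitrary $\Psi$.

**Theorem 1.** *Let $\beta=d\log(n/d)+2\log n$. Suppose that $\tau$ is a round for which the event*
$$E=\left\{\lambda_d(G_{\tau,\psi})\ge\max\left\{\frac{\beta}{4\dot g_{\min}^2},\,1\right\}\right\} \tag{2}$$
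*has probability at least $1-1/n$, and that*
$$c_\theta^2\ge\lambda S^2+d\log\left(1+\frac{4n}{\lambda d}\right)+2\log n,\qquad c_\psi^2\ge\frac{\beta}{4\dot g_{\min}^2}. \tag{3}$$
*Then `CompUCB` satisfies*
$$R(n)\le 2c_\psi\dot g_{\max}\sqrt{\frac{dn}{\log2}\log\left(1+\frac nd\right)}+2c_\theta\sqrt{\frac{\lambda^{-1}dn}{\log(1+4\lambda^{-1})}\log\left(1+\frac{4\lambda^{-1}n}{d}\right)}+\tau+3. \tag{4}$$
*The condition on $c_\theta$ can be weakened to*
$$\mathbb P\big(\|\hat\theta_t-\theta_*\|_{G_{t,\theta}}>c_\theta\big)\le1/n\quad\text{for each }t\in[n]. \tag{5}$$

*Proof.* See Appendix A. □

Condition (2) and bound (4) are those of Theorem 1 in [15], with $\tau+3$ in place of $\tau+4$. That paper specifies its radii inside the proof, as
$$c_\psi^0=\frac{\sqrt{d\log(n^2/d)}}{2\dot g_{\min}^2},\qquad c_\theta^0=\frac12\sqrt{d\log\big(n(1+n/\lambda)\big)}+\sqrt\lambda S.$$
The first satisfies (3). Indeed, $\dot g_{\min}\le\dot\mu(1)<1/5$, and $n\ge d$ unless (4) is trivial (Appendix A). So $\beta\le2d\log(n^2/d)$ and
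$$(c_\psi^0)^2\ge\frac{25}{2}\cdot\frac{\beta}{4\dot g_{\min}^2}. \tag{6}$$

The second has a scaling error. It is the radius of [1] for an unweighted Gram matrix, but (1) has weights $4$, which cancel the factor $1/2$. Applied to (1), the result of [1] gives the radius $\sqrt{d\log(1+4n/(\lambda d))+2\log n}+\sqrt\lambda S$, which satisfies (3). No proof can avoid a correction, because with $c_\theta^0$ the regret can be $n^{3/4-o(1)}$ (Proposition 3). The original proof relies on a time-uniform version of (5). Therefore, Theorem 1 covers every reward radius for which that proof is valid.

Our proof keeps the regret decomposition of [15], which builds on [22], and the elliptical potential argument [1, 5]. These two steps produce the expressions in (4). The savings are in the rest.

| Task | Proof in [15] | This proof |
|---|---|---|
| Reward ellipsoid | Time-uniform self-normalized bound and a bias bound [1] | Lemma 2(b), by Markov's inequality |
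| Compliance noise | A second self-normalized bound, after a stopping time [16] | Lemma 2(b) again |
| $\lVert\hat\psi_t-\psi_*\rVert_2\le1$ | A separate lemma and failure event [16], through [18] and [3] | Inequality (12) |
| Compliance ellipsoid | A Hessian identity and matrix comparison on that event [16] | Inequality (12) again |

The individual tools are known. Lemma 2(b) is the method of mixtures [1, 6] at a fixed round, and the reward radius in (3) follows from [10, 14]. Locating an estimator from the behavior of its objective on a sphere is classical [9, 11, 19]. Lee et al. [17] also pair an unregularized estimate with a regularized matrix. Our contribution is the observation that (2) has enough slack to pay for the regularizer, so that one inequality replaces all three lemmas of [16] without more exploration.

## 5 CONCLUSIONS

The regret bound of `CompUCB` follows from a determinant identity, a Gaussian integral, and the concavity of the log-likelihood. Stopping times, maximal inequalities, and a separate consistency theorem are not needed. The reward radius printed in [15] has to be rescaled. Our counterexample to that value is one-dimensional, and we do not determine in which other dimensions it fails.

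## A PROOF OF THEOREM 1

Each round adds at most $1$ to the regret, so we may assume that $n\ge\tau+4\ge5$. Fix $t>\tau$. We show below that, for each of the inequalities
$$\|\hat\theta_t-\theta_*\|_{G_{t,\theta}}\le c_\theta,\qquad\|\hat\psi_t-\psi_*\|_{G_{t,\psi}}\le c_\psi, \tag{7}$$
the probability that $E$ occurs and the inequality fails is at most $1/n$. Hence $E$ and (7) hold together with probability at least $1-3/n$. In that case, the Cauchy–Schwarz inequality gives, for all $a\in\mathcal A$,
$$0\le U_{t,\theta}(a)-f(a)\le2c_\theta\|a\|_{G_{t,\theta}^{-1}},\qquad 0\le U_{t,\psi}(a)-g(a)\le2c_\psi\dot g_{\max}\|a\|_{G_{t,\psi}^{-1}}.$$
By the choice of $A_t$, we then have $r(A_{t,*})\le U_{t,\psi}(A_t)U_{t,\theta}(A_t)$. Since $U_{t,\theta}\le1$,
$$\begin{aligned}
r(A_{t,*})-r(A_t)&\le U_{t,\theta}(A_t)\big[U_{t,\psi}(A_t)-g(A_t)\big]+g(A_t)\big[U_{t,\theta}(A_t)-f(A_t)\big]\\
&\le2c_\psi\dot g_{\max}\|A_t\|_{G_{t,\psi}^{-1}}+2c_\theta\, g(A_t)\|A_t\|_{G_{t,\theta}^{-1}}.
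\end{aligned}$$
Given $H_t$, the taken action equals $A_t$ with probability $g(A_t)$. So $g(A_t)\|A_t\|_{G_{t,\theta}^{-1}}\le\mathbb E[\|\tilde A_t\|_{G_{t,\theta}^{-1}}\mid H_t]$. Summing over rounds,
$$R(n)\le2c_\psi\dot g_{\max}\,\mathbb E\left[\mathbb 1\{E\}\sum_{t=\tau+1}^n\|A_t\|_{G_{t,\psi}^{-1}}\right]+2c_\theta\,\mathbb E\left[\sum_{t=\tau+1}^n\|\tilde A_t\|_{G_{t,\theta}^{-1}}\right]+\tau+3. \tag{8}$$
Apply Lemma 2(a) to both sums. For the first, take $X_t=A_t$, $V_t=G_{t,\psi}$, and $b=1$. For the second, take $X_t=2\tilde A_t/\sqrt\lambda$, $V_t=G_{t,\theta}/\lambda$, and $b=4/\lambda$, so that $\|X_t\|_{V_t^{-1}}=2\|\tilde A_t\|_{G_{t,\theta}^{-1}}$. This turns (8) into (4). It remains to prove the claim about (7).

**Reward model.** Use Lemma 2(b) with the second choice of $X_t$ above, $\xi_t=2\varepsilon_t$, $z=-\sqrt\lambda\,\theta_*$, and $\mathcal F_t$ generated by $(H_t,\tilde A_t)$. By (1), $Z_t=G_{t,\theta}(\hat\theta_t-\theta_*)/\sqrt\lambda$. Therefore $\|Z_t\|_{V_t^{-1}}=\|\hat\theta_t-\theta_*\|_{G_{t,\theta}}$, and the lemma shows that (3) implies (5), as needed.

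**Compliance model.** Write $\gamma=\dot g_{\min}\le1/4$ and $G=G_{t,\psi}$. The event $E$ is non-empty, and on it
$$n\ge\operatorname{tr}G_{\tau,\psi}\ge d\max\{\beta/(4\gamma^2),\,1\}.$$
This gives $n\ge d$, hence $\beta\ge2\log5>3$, and hence $n\ge12d$. It follows that
$$d\log\left(1+\frac n{4d}\right)\le d\log\frac n{3d}<d\log\frac nd-1.$$
Now use Lemma 2(b) with $X_t=A_t/2$, $b=1/4$, $z=0$, $\mathcal F_t$ generated by $H_t$, and $\xi_t=2(C_t-g(A_t))$, which is conditionally $1$-sub-Gaussian by Hoeffding's lemma. Here $V_t=I_d+G/4$ and $Z_t=\nabla L_t(\psi_*)$. With probability at least $1-1/n$,
$$\|Z_t\|_{V_t^{-1}}^2<\beta-1. \tag{9}$$

Assume $E$ and (9). Consider any vector $v$ with
$$\|v\|_2\le1,\qquad v^\top\nabla L_t(\psi_*+v)\ge0. \tag{10}$$
Subtract $v^\top\nabla L_t(\psi_*+v)$ from $v^\top Z_t$ and use the definition of $\gamma$ to get
$$v^\top Z_t\ge\sum_{\ell<t}\big[\mu(A_\ell^\top(\psi_*+v))-\mu(A_\ell^\top\psi_*)\big]A_\ell^\top v\ge\gamma\|v\|_G^2. \tag{11}$$
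Every $u\in\mathbb R^d$ satisfies $\|Z_t\|_{V_t^{-1}}^2\ge2u^\top Z_t-\|u\|_{V_t}^2$. For $u=4\gamma v$, this gives
$$\beta-1>8\gamma^2\|v\|_G^2-4\gamma^2\|v\|_G^2-16\gamma^2\|v\|_2^2\ge4\gamma^2\|v\|_G^2-1.$$
Since $G\succeq G_{\tau,\psi}$, we conclude that
$$\|v\|_G^2<\frac{\beta}{4\gamma^2}\le\lambda_d(G). \tag{12}$$

No unit vector satisfies (12), so none satisfies (10). By concavity, $L_t$ is therefore strictly decreasing on every ray from $\psi_*$, from distance $1$ onward. As $\Psi$ is closed and convex, $L_t$ attains its maximum over $\Psi$, and every maximizer is within distance $1$ of $\psi_*$. The vector $v=\hat\psi_t-\psi_*$ now satisfies (10), because $s=1$ maximizes $L_t(\psi_*+sv)$ on $[0,1]$. Then (12) and (3) give $\|\hat\psi_t-\psi_*\|_G\le c_\psi$. □

## B TECHNICAL LEMMA

**Lemma 2.** *Let $b>0$, and let $X_1,\dots,X_n\in\mathbb R^d$ satisfy $\|X_t\|_2^2\le b$. Let $V_t=V_1+\sum_{\ell<t}X_\ell X_\ell^\top$, where $0\preceq V_1\preceq I_d$. Put $D=d\log(1+bn/d)$.*

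*(a) If $V_\tau\succeq I_d$, then $\sum_{t=\tau}^n\|X_t\|_{V_t^{-1}}\le\sqrt{nbD/\log(1+b)}$.*

*(b) Let $V_1=I_d$, and let $(\mathcal F_t)$ be a filtration. Suppose that $X_t$ is $\mathcal F_t$-measurable, and that $\xi_t$ is $\mathcal F_{t+1}$-measurable and $1$-sub-Gaussian given $\mathcal F_t$. Fix $z\in\mathbb R^d$ and put $Z_t=z+\sum_{\ell<t}\xi_\ell X_\ell$. Then, for each $t\in[n]$,*
$$\mathbb P\big(\|Z_t\|_{V_t^{-1}}^2>\|z\|_2^2+D+2\log n\big)\le1/n.$$

*Proof.* By the AM–GM inequality, $\det V_t\le(\operatorname{tr}V_t/d)^d\le e^D$ for all $t\le n+1$.

(a) For $t\ge\tau$, the number $w_t=\|X_t\|_{V_t^{-1}}^2$ lies in $[0,b]$, and $\det V_{t+1}=(1+w_t)\det V_t$. By the concavity of the logarithm,
$$\frac{\log(1+b)}b\sum_{t=\tau}^nw_t\le\sum_{t=\tau}^n\log(1+w_t)=\log\frac{\det V_{n+1}}{\det V_\tau}\le D.$$
The Cauchy–Schwarz inequality gives the claim.

(b) Let $M_t(u)=\exp(u^\top Z_t-\|u\|_{V_t}^2/2)$. The ratio $M_{t+1}(u)/M_t(u)=\exp(\xi_tu^\top X_t-(u^\top X_t)^2/2)$ has mean at most $1$ given $\mathcal F_t$. Hence $\mathbb E[M_t(u)]\le M_1(u)$. Integrate both sides over $u\in\mathbb R^d$, using Tonelli's theorem and
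$$\int M_t(u)\,du=(2\pi)^{d/2}(\det V_t)^{-1/2}\exp\big(\|Z_t\|_{V_t^{-1}}^2/2\big).$$
Since $\det V_t\le e^D$, we get $\mathbb E[\exp(\|Z_t\|_{V_t^{-1}}^2/2)]\le\exp((\|z\|_2^2+D)/2)$. Markov's inequality gives the claim. □

## C SIDE RESULTS

### C.1 The Printed Reward Radius

Confidence intervals that are too narrow are known to cause polynomial regret [2, 20]. The same mechanism applies to $c_\theta^0$.

**Proposition 3.** *Let $d=\lambda=1$, $c_\theta=c_\theta^0$, and $c_\psi=c_\psi^0$. For all large $n$, there is an instance that meets every assumption of Theorem 1 except the one on $c_\theta$, such that $R(n)\ge n^{3/4-o(1)}$ while the right-hand side of (4) is $O(\sqrt n\log n)$.*

*Proof.* Take $\psi_*=0$, $\theta_*=S=1/\log n$, independent $\mathcal N(0,1/4)$ noise, and $\tau=\lceil80\log n\rceil+1$. The action set is $\{1/2,1\}$ in the first $\tau$ rounds and $\{0,n^{-2},1\}$ afterwards. A non-compliant proposal is replaced by the smallest other available action.

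We have $\dot g_{\min}=\dot\mu(1)>0.196$ and $\beta=3\log n$. So $G_{\tau,\psi}\ge20\log n>\beta/(4\dot g_{\min}^2)$, and $E$ always holds. Both radii are $O(\sqrt{\log n})$, which gives the claim about (4).

Let $Q_t=4\sum_{\ell<t}\tilde A_\ell\tilde Y_\ell$. If $t>\tau$ and
$$Q_t+c_\theta\sqrt{G_{t,\theta}}<0, \tag{13}$$
then every positive action has a negative reward UCB. The agent proposes $0$ and incurs regret $\theta_*/2$, and $\tilde A_t\le n^{-2}$.

Given the actions taken during exploration, $Q_{\tau+1}\sim\mathcal N(h\theta_*,h)$, where $h=G_{\tau+1,\theta}-1\in[\tau,4\tau]$. Let $\Phi$ be the standard normal distribution function. Since $c_\theta^2=(1/2+o(1))\log n$, the event
$$Q_{\tau+1}\le-c_\theta\sqrt{h+2}-2$$
has conditional probability $\Phi(-c_\theta-o(1))=n^{-1/4-o(1)}$, uniformly in $h$. Independently of it, $\sum_{t>\tau}|\varepsilon_t|\le n$ with probability at least $1/2$, by Markov's inequality.

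Suppose that both events occur. As long as the agent proposes $0$ after exploration, $G_{t,\theta}$ grows in total by at most $4n^{-3}\le1$, and $Q_t$ by at most $8/n\le1$. By induction, (13) holds for all $t>\tau$. Thus $R(n)\ge n^{-1/4-o(1)}(n-\tau)\theta_*/4=n^{3/4-o(1)}$. □

### C.2 Arbitrary Parameter Sets

For $c_\psi\ge c_\psi^0$, Theorem 1 holds for any set $\Psi\ni\psi_*$ on which the likelihood attains its maximum. Only the derivation of (11) changes.

Assume $E$ and (9), and put $v=(\hat\psi_t-\psi_*)/\max\{3,\|\hat\psi_t-\psi_*\|_2\}$. Since $L_t(\hat\psi_t)\ge L_t(\psi_*)$, concavity gives $L_t(\psi_*+3v)\ge L_t(\psi_*)$. Since $|\ddot\mu|\le\dot\mu$, we have $\dot\mu(A_\ell^\top(\psi_*+sv))\ge\gamma\min\{1,e^{1-s}\}$ for $s\ge0$. Taylor's formula then yields
$$3v^\top Z_t\ge\gamma\|v\|_G^2\int_0^3(3-s)\min\{1,e^{1-s}\}\,ds=\left(\tfrac72+e^{-2}\right)\gamma\|v\|_G^2.$$
So $v^\top Z_t\ge\gamma\|v\|_G^2$, and (12) follows as before. It forces $\|v\|_2<1$, and thus $\hat\psi_t-\psi_*=3v$. By (12) and (6), $\|\hat\psi_t-\psi_*\|_G^2<9\beta/(4\gamma^2)\le c_\psi^2$.
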